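# Global Krylov-Type Acceleration for Strongly Convex Problems with Hessian Clusters and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic, Anderson acceleration with full memory is a Krylov method. It therefore beats the Chebyshev rate $O(\sqrt\kappa\ln\frac1\epsilon)$ when the eigenvalues form a few clusters with a few outliers. We prove that this speed-up is attainable globally on nonquadratic problems.

Let $f$ be $C^2$, $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Consider $k$ disjoint intervals $(a_i,b_i)\subset[\mu,L]$. Suppose that, for each interval, all ordered Hessian eigenvalues except $r$ with fixed indices stay on a fixed side of it. Then a deterministic method reduces the gradient norm by a factor $\epsilon$, from any starting point, with
$$\big((r+2)\ln(e\kappa)\big)^{C(k+1)}\sqrt{\kappa\textstyle\prod_i a_i/b_i}\;\ln\tfrac1\epsilon$$
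gradient evaluations, where $C$ is a large absolute constant. The outliers may lie between clusters, the eigenvectors may rotate, and the Hessian need not be Lipschitz.

As a consequence, under any two-sided bounds on the ordered eigenvalues that leave each a factor of 2 of freedom, the nonquadratic complexity is quasi-polynomial in the Krylov complexity and $\ln\kappa$. A guessing algorithm needs only a crude enclosure of the spectrum. The method is built on a new residual-mixing rule, which differs from Anderson's.

## 1 Introduction

Gradient descent for $\min_x f(x)$ is a fixed-point iteration, and Anderson (1965) proposed to speed up such iterations by mixing past residuals. For a quadratic with Hessian $A$, the full-memory method is essentially GMRES (Walker and Ni, 2011). Its progress after $T$ steps is governed by
$$\min_{\deg H\le T,\ H(0)=1}\ \ \max_{\lambda\in\mathrm{sp}(A)}|H(\lambda)|.\tag{1}$$

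Li and Li (2020) regard Anderson acceleration as a nonlinear counterpart of Krylov methods. For quadratics, under a condition on the memory, they enlarge $\mathrm{sp}(A)$ to $[\mu,L]$ and obtain the Chebyshev rate. For general functions they give a linear-quadratic estimate. They also show how to guess unknown parameters.

The Chebyshev rate, however, is already attained on nonquadratic problems by Nesterov's method. What distinguishes Krylov methods is that (1) can be far smaller. A wide empty interval of the spectrum costs only a logarithmic factor, even if a few eigenvalues lie inside it (Axelsson and Lindskog, 1986; Driscoll et al., 1998). We ask whether this advantage survives globally when the Hessian varies with $x$.

Write $\lambda_1(A)\ge\dots\ge\lambda_d(A)$ for the eigenvalues, with $\lambda_0=\infty$ and $\lambda_j=0$ for $j>d$.

**Definition 1.** Let $0<a<b$ and let $r\ge0$ be an integer. A family of positive semidefinite matrices has an *$r$-gap* on $(a,b)$ if there is one integer $n\ge0$ such that every member $A$ satisfies
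$$\lambda_n(A)\ge b,\qquad \lambda_{n+r+1}(A)\le a .$$
A convex $C^2$ function on $\mathbb R^d$ has an $r$-gap if the family of its Hessians does. For disjoint gaps $(a_i,b_i)\subset[\mu,L]$, $i=1,\dots,k$, put
$$\kappa_{\rm eff}=\kappa\prod_{i=1}^k \frac{a_i}{b_i}.$$

Thus $\kappa_{\rm eff}$ is the product of the condition numbers of the clusters that remain. The clusters may contain arbitrarily many eigenvalues.

Our basic tool is Algorithm 1. Here $\mathrm{clip}$ denotes the projection onto $[\underline\theta,1]$.

> **Algorithm 1: Orthogonal Mixing**
>
> **Input:** a $\beta$-smooth strongly convex $\Psi$, a point $z$, a height $\tau$, a memory $m$, a floor $\underline\theta\in(0,1]$, a tolerance $\eta$.
>
> 1. Set $h_0=0$ and $\theta_0=1$. Compute $g_0$ with $\|g_0-\nabla\Psi(z)\|\le\eta$, and set $v_1=g_0$.
> 2. For $t=1,\dots,m$:
>    - If $\|v_t\|>3\sqrt{\beta\tau}$, leave the loop.
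>    - Let $E_t=\mathrm{span}(v_1,\dots,v_t)$. Find $h_t\in E_t$ and $g_t$, with $\|g_t-\nabla\Psi(z+h_t)\|\le\eta$, such that
>    $$v_{t+1}=(1-\theta_t)v_t+\theta_tg_t\ \perp\ E_t,\qquad\text{where }\ \theta_t=\mathrm{clip}\big(-\langle v_t,h_t\rangle/\tau\big).$$
> 3. Return the span $E$ of all computed $v_t$.

Each step amounts to a convex problem in at most $t$ variables (Appendix B.3). On a quadratic, with $\eta=0$, the vectors $v_t$ are the conjugate gradient residuals for every $\tau$ (Appendix A). On a general function, the rule for $\theta_t$ makes all steps probe $\Psi$ at one common scale $\tau$. This is what allows us to count the outliers.

### 1.1 Our Contributions

All bounds count gradient evaluations in exact arithmetic and are independent of the dimension.

1. We prove that a smooth, strongly convex $C^2$ function with $r$-gaps on $k$ disjoint intervals can be minimized with $((r+2)\ln(e\kappa))^{O(k+1)}\sqrt{\kappa_{\rm eff}}\ln\frac1\epsilon$ gradients (Theorem 2). For fixed $k$ and $r$, and clusters of condition number at least 2, this matches the lower bound for quadratics up to powers of $\ln\kappa$.

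2. We show that $r$-gaps account for fast Krylov convergence under any two-sided eigenvalue bounds with ratios at least 2 (Theorem 1). If degree $T$ halves the residual of all quadratics obeying such bounds, then $(2T\ln(e\kappa))^{O(\ln 2T)}$ gradients halve it for all $C^2$ functions obeying them (Corollary 1).

3. We give a guessing algorithm whose only spectral input is an interval $[\delta,B\delta]\supseteq[\mu,L]$. It attains the bound in item 1 with $\ln(eB)$ in place of $\ln(e\kappa)$ (Theorem 3).

### 1.2 Related Work

The closest work is by Kelner et al. (2022). They obtain $\sqrt{\kappa_{\rm eff}}$, with smaller logarithmic factors than ours, for sums $\sum_if_i(P_ix)$ over fixed orthogonal subspaces with one cluster per subspace. They also prove the lower bound quoted in Section 3. We assume no decomposition, and we allow eigenvalues inside the gaps.

Goujaud et al. (2022) exploit a gap for quadratics, and locally for other functions. Liu et al. (2023) and Doikov et al. (2024) exploit large outliers. Beyond quadratics, their bounds involve a Lipschitz or self-concordance constant of the Hessian. Gladin (2026) adapts cutting planes to gradients that lie near a low-dimensional subspace, which need not happen here.

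For Anderson acceleration itself, local nonlinear results are due to Toth and Kelley (2015), Wei et al. (2023) and Garner et al. (2023), among others. The unmodified method can fail globally on strongly convex functions (Mai and Johansson, 2020; Quartz et al., 2026).

Several of our ingredients are borrowed. The recurrence for $v_t$ resembles the subgradient aggregation of Wolfe (1975). Orthogonality through subspace search appears in Drori and Taylor (2020). Lemma 1 is the accelerated proximal method of Monteiro and Svaiter (2013), used as in Lin et al. (2015). The proof of Lemma 3 adapts the doubling of variables from viscosity theory (Crandall et al., 1992; Harvey and Lawson, 2009).

## 2 The Quadratic Case

We first explain why Definition 1 is the natural hypothesis. Fix nonincreasing sequences $(\mu_j)_{j\le d}$ and $(L_j)_{j\le d}$ with $L_j\ge2\mu_j>0$. Put $\mu=\mu_d$, $L=L_1$ and
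$$\mathcal A=\{A=A^\top:\ \mu_j\le\lambda_j(A)\le L_j\text{ for all }j\}.$$
The *Krylov complexity* of $\mathcal A$ is the least $T$ for which (1) is at most $1/2$ for every $A\in\mathcal A$.

**Theorem 1.** *If $\mathcal A$ has Krylov complexity $T$, then it has $r$-gaps on $k$ disjoint subintervals of $[\mu,L]$, where*
$$k=O(\ln 2T),\qquad r\le 2T\log_2\kappa,\qquad \kappa_{\rm eff}\le(2T)^{O(1)}.$$

**Remark.** The condition $L_j\ge2\mu_j$ excludes speed-ups that rely on extremely narrow clusters.

*Proof of Theorem 1.* Call the intervals $[2^{s/2}\mu,2^{(s+1)/2}\mu]$, $s\in\mathbb Z$, *cells*. A cell is *heavy* if it lies in $[\mu_j,L_j]$ for at least $T+1$ indices $j$. Let $J$ be the number of heavy cells. We first show that $J=O(\ln2T)$, and may assume $J\ge1$.

Any $T+1$ points in heavy cells can be assigned to distinct indices whose intervals contain them. Choose arbitrary admissible values for the other indices. Sorting preserves the bounds, because both sequences are monotone. Hence the points are eigenvalues of one matrix in $\mathcal A$, and some polynomial admissible in (1) has modulus at most $1/2$ at all of them.

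The admissible polynomials form a $T$-dimensional affine space, and the constraints at $T$ distinct points define a compact subset of it. By Helly's theorem, one admissible $H$ satisfies $|H|\le1/2$ on all heavy cells.

Let $M(x)=\max_{|\zeta|=x}\ln|2H(\zeta)|$, with $\zeta$ complex. This function is nondecreasing and at least $\ln2$. If $[x,\sqrt2x]$ is heavy, then
$$M(x)\le(1-c_1)M(2x),\qquad M(2x)\le c_2T,$$
for absolute constants $c_1,c_2>0$. The first inequality is the two-constants theorem in the disc of radius $2x$ slit along the cell. Its constant is independent of $x$ by scaling. The second is Bernstein's growth bound for a polynomial bounded by 1 on the cell. See Ransford (1995) for both.

At least $J/2$ heavy cells have left endpoints whose successive ratios are at least 2. Thus $\ln2\le(1-c_1)^{J/2}c_2T$, which gives $J=O(\ln 2T)$.

Remove the heavy cells and their neighbours from $(\mu,L)$. This leaves $k\le J+1$ open intervals $(a_i,b_i)$, with $\kappa_{\rm eff}\le2^{3J/2}$.

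If $[\mu_j,L_j]$ meets a cell, it contains that cell or a neighbour, since $L_j\ge 2\mu_j$. So if it meets $(a_i,b_i)$, it contains a cell that is not heavy. There are at most $2\log_2\kappa$ cells in $[\mu,L]$, so at most $r=\lfloor2T\log_2\kappa\rfloor$ of the intervals $[\mu_j,L_j]$ meet $(a_i,b_i)$. Definition 1 now holds with $n=\#\{j:\mu_j\ge b_i\}$. $\square$

## 3 The General Case

We now consider $\min_{x\in\mathbb R^d}f(x)$ under two assumptions.

**Assumption 1.** $f$ is $C^2$ and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.

**Assumption 2.** $f$ has an $r$-gap on each of $k\ge0$ disjoint intervals $(a_i,b_i)\subset[\mu,L]$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds under Assumptions 1 and 2. Given $\mu,L,r$ and the intervals, a deterministic procedure maps any $x$ to a point $y$ with $\|\nabla f(y)\|\le\frac12\|\nabla f(x)\|$, using at most*
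$$W=\big((r+2)\ln(e\kappa)\big)^{C(k+1)}\sqrt{\kappa_{\rm eff}}\tag{2}$$
*gradient evaluations. Hence $W\lceil\log_2\frac1\epsilon\rceil$ evaluations reduce the gradient norm by any factor $\epsilon\in(0,1/2]$.*

**Remark.**

1. Suppose all $k+1$ clusters have condition number at least 2. In high dimension, every deterministic first-order method needs $c^{k+1}\sqrt{\kappa_{\rm eff}}\ln\frac1\epsilon$ evaluations on quadratics with spectrum in these clusters, for an absolute $c>0$ (Kelner et al., 2022, Theorem 1.7 and its proof). So the power of $\kappa_{\rm eff}$ in (2) is optimal.

2. As an example, take $f(x)=\frac12x^\top Ax+\ln\sum_{i=0}^re^{\phi_i(x)}$. Assume that $A\succ0$, that $0\preceq\nabla^2\phi_i\preceq aI$, and that the differences $\nabla\phi_i-\nabla\phi_j$ are bounded. If $A$ has no eigenvalue in $(a,b)$ and $b>2a$, Weyl's inequalities give an $r$-gap on $(2a,b)$. The outliers and their eigenvectors move with $x$.

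3. The constant $C$ is large and has not been optimized. Theorem 2 is a complexity result, and we make no claim about practical performance.

Combining Theorems 1 and 2 gives a statement that does not mention gaps.

**Corollary 1.** *Let $\mathcal A$ be as in Section 2, with Krylov complexity $T$. A deterministic method, given the bounds defining $\mathcal A$, reduces the gradient norm of every $C^2$ function with Hessians in $\mathcal A$ by a factor $\epsilon\in(0,1/2]$ in $(2T\ln(e\kappa))^{O(\ln2T)}\ln\frac1\epsilon$ gradient evaluations.*

To prove Theorem 2, put
$$\rho=C_0(r+2)\ln(e\kappa),$$
where $C_0$ is a sufficiently large absolute constant. A *level* is a number $\nu\in\{\mu,2\mu,4\mu,\dots\}$ with $\nu<2L$. An *objective of level $\nu$* is a function
$$\Phi=f+\tfrac\nu2\|\cdot-w\|^2+\text{const},\qquad w\in\mathbb R^d.$$
It is $\nu$-strongly convex and $3L$-smooth. We say that level $\nu$ *costs* $Q$ if $Q$ evaluations of $\nabla f$ suffice to halve $\|\nabla\Phi\|$, for every such $\Phi$ and every starting point.

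**Lemma 1.** *If $\nu<\nu'$ are levels and $\nu'$ costs $Q$, then $\nu$ costs $O(\rho^2\sqrt{\nu'/\nu})\,Q$.*

**Lemma 2.** *Suppose $f$ has an $r$-gap on $(a,b)\subset[\mu,L]$, and the levels satisfy $\rho^{16}a\le\nu<\nu'\le\rho^{-16}b$. If $\nu'$ costs $Q$, then $\nu$ costs $\rho^{O(1)}Q$.*

*Proof of Theorem 2.* At the highest level, $\nu\ge L$, so $\nu I\preceq\nabla^2\Phi\preceq2\nu I$. One gradient step of size $1/(2\nu)$ halves the gradient, and this level costs 1.

Descend from there to level $\mu$. A gap with $b_i/a_i\ge8\rho^{32}$ contains levels as in Lemma 2 with $\nu'/\nu\ge b_i/(4\rho^{32}a_i)$. Cross these stretches by Lemma 2, and cross the at most $k+1$ remaining stretches by Lemma 1. The ratios of the remaining stretches have product at most $2(8\rho^{32})^k\kappa_{\rm eff}$. Hence level $\mu$ costs $\rho^{O(k+1)}\sqrt{\kappa_{\rm eff}}$.

Given $x$, apply three halvings to $\Phi=f+\frac\mu2\|\cdot-x\|^2$, starting at $x$. The result $y$ has $\|\nabla\Phi(y)\|\le\frac18\|\nabla f(x)\|$. Since $\Phi$ is $2\mu$-strongly convex, $\mu\|y-x\|\le\frac9{16}\|\nabla f(x)\|$. Therefore $\|\nabla f(y)\|\le\frac{11}{16}\|\nabla f(x)\|$, and two such rounds halve $\|\nabla f\|$. Finally, $C_0$ can be absorbed into the exponent because $(r+2)\ln(e\kappa)\ge2$. $\square$

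The main work lies in Lemma 2, which rests on the next two lemmas. The first turns the pointwise hypothesis into a statement about gradients at distant points: their pairing with the displacements is nearly of rank $r$. We write $\sigma_j$ for the $j$-th largest singular value.

**Lemma 3.** *Let $F\ge0$ be convex and $C^2$, with an $r$-gap on $(a,b)$. Let $S,R,G>0$. Suppose that $F(p)\le S$ and that the points $p_1,\dots,p_N$ satisfy*
$$F(p_j)\le S,\quad\langle\nabla F(p_j),p_j-p\rangle\le S,\quad\|p_j-p\|\le R,\quad\|\nabla F(p_j)\|\le G .$$
*Let $A_{ij}=\langle\nabla F(p_i),p_j-p\rangle$. Then, for every $\Lambda\ge1$ with $b>80N^2\Lambda^2a$,*
$$\sigma_{r+1}(A)\le\frac{8NS}{\Lambda}+8N^3\Lambda\Big(aR^2+\frac{G^2}b\Big).$$

In the setting of Lemma 2, let $\Phi$ be an objective of level $\nu$ with minimizer $x^*$. Put $\beta=\nu'-\nu$ and $K=\beta/\nu\in[1,\kappa]$, and define the Moreau envelope
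$$\Psi(y)=\min_p\Big\{\Phi(p)+\frac\beta2\|p-y\|^2\Big\}.$$
We use the following standard facts. The function $\Psi$ is $\beta$-smooth and $\frac\nu2$-strongly convex, and it has the same minimizer and minimum as $\Phi$. The minimizing point $p(y)=y-\nabla\Psi(y)/\beta$ is 1-Lipschitz in $y$ and satisfies
$$\nabla\Phi(p(y))=\nabla\Psi(y),\qquad \Phi(p(y))\le\Psi(y)\le\Phi(y).$$

**Lemma 4.** *In this setting, let $\Delta=\Psi(z)-\Psi(x^*)>0$ and $2^{-13}\Delta\le\tau\le2^{-12}\Delta$. Run Algorithm 1 with*
$$m=\lceil\rho^3\rceil,\qquad\underline\theta=K^{-1/2},\qquad\eta=\rho^{-8}\sqrt{\nu\tau}.$$
*Then the returned space satisfies $\min_{z+E}\Psi<\Psi(z)-\tau$.*

*Proof.* Rescale the variable and the values so that $\beta=1$, $\Psi(x^*)=0$ and $\Psi(z)=1$. Then $\nu=1/K$, $\eta=\rho^{-8}\sqrt{\tau/K}$ and $\|z-x^*\|\le2\sqrt K$. Implied constants in this proof do not depend on $C_0$. Suppose, for a contradiction, that
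$$\Psi\ge1-\tau\quad\text{on }z+E.\tag{3}$$
Write $y_t=z+h_t$ and $\bar g_t=\nabla\Psi(y_t)$. For $t\ge1$, write $\omega_t=-\langle v_t,h_t\rangle$.

**Step 1: sizes of the iterates.** For $t\ge1$, the relation $v_{t+1}\perp h_t$ gives $\langle g_t,h_t\rangle=(1-\theta_t)\omega_t/\theta_t$. This is at most $\tau$, because either $\theta_t=1$ or $\omega_t\le\theta_t\tau$. The same bound is trivial for $t=0$. Strong convexity gives
$$\Psi(y_t)-1+\frac{\|h_t\|^2}{4K}\le\langle\bar g_t,h_t\rangle\le\tau+\eta\|h_t\|.$$
Together with (3), this yields
$$\|h_t\|\le3\sqrt{\tau K},\qquad\langle\bar g_t,h_t\rangle\le2\tau,\qquad\Psi(y_t)\le1+2\tau.\tag{4}$$

Every computed $g_t$ lies in $E$. By (3) and smoothness,
$$1-\tau\le\Psi(y_t-g_t)\le\Psi(y_t)-\tfrac12\|\bar g_t\|^2+\tfrac12\eta^2 .$$
Hence $\|\bar g_t\|,\|g_t\|\le3\sqrt\tau$. Each $v_t$ is a convex combination of the $g_j$, so $\|v_t\|\le3\sqrt\tau$ and the loop completes all $m$ steps.

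By convexity, (3) and (4),
$$\langle g_t,z-x^*\rangle\ge\Psi(y_t)-2\tau-2\eta\sqrt K\ge\tfrac12 .$$
The same bound holds for each $v_t$. These vectors are mutually orthogonal, so Bessel's inequality gives
$$\sum_{t=1}^{m+1}\|v_t\|^{-2}\le16K.\tag{5}$$

For $t\ge1$, put $d_t=g_t-v_t=(v_{t+1}-v_t)/\theta_t$. Then $\|v_t\|/\theta_t\le\|d_t\|\le6\sqrt\tau$. By (5), $\theta_t\ge1/(24\sqrt{\tau K})>\underline\theta$. The floor is therefore never active, and
$$\omega_t\ge\theta_t\tau.\tag{6}$$

**Step 2: a matrix of nearly low rank.** Let $q_j=h_j-g_j$, so that $\|q_j\|\le6\sqrt{\tau K}$. Define
$$M_{tj}=\langle d_t,q_j\rangle\qquad(1\le t\le m,\ 0\le j\le m).$$
We claim that
$$\sigma_1(M)\le36(m+1)\tau\sqrt K,\qquad\sigma_{r+3}(M)\le\tau/800.\tag{7}$$
The first bound follows from the sizes of the entries.

For the second, let $F=\Phi-\frac1{2K}\|\cdot-x^*\|^2$. This function differs from $f$ by an affine function and attains its minimum $0$ at $x^*$. Put
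$$p_j=p(y_j)=y_j-\bar g_j,\qquad \bar u_j=\nabla F(p_j)=\bar g_j-(p_j-x^*)/K.$$
By (4), we have $F(p_j)\le2$, $\|p_j-p_0\|\le3\sqrt{\tau K}$ and $\|p_j-x^*\|\le3\sqrt K$. Since $\langle\bar u_j,p_j-x^*\rangle\ge0$, we also have $\|\bar u_j\|\le\|\bar g_j\|\le1$. Finally,
$$\langle\bar u_j,p_j-p_0\rangle\le\langle\bar g_j,h_j-\bar g_j+\bar g_0\rangle+9\sqrt\tau\le11\tau+9\sqrt\tau\le2 .$$

Apply Lemma 3 to the points $p_0,\dots,p_m$, with base point $p_0$ and
$$S=2,\quad G=1,\quad R=\sqrt K,\quad N=m+1\le2\rho^3,\quad\Lambda=\rho^5 .$$
The hypotheses on the levels give $aR^2\le\rho^{-16}$, $1/b\le\rho^{-16}$ and $a/b\le\rho^{-32}$. Hence $A_{ij}=\langle\bar u_i,p_j-p_0\rangle$ satisfies $\sigma_{r+1}(A)\le160\rho^{-2}$.

Let $u_i=g_i-q_i/K$. This vector is within $2\eta$ of $\bar u_i+(z-x^*)/K$. Likewise, $q_j$ is within $\eta$ of $(p_j-p_0)+(p_0-z)$. So the matrix $A'_{ij}=\langle u_i,q_j\rangle$ is the sum of $A$, a matrix of rank at most 2, and a matrix with entries $O(\rho^{-8})$. It follows that $\sigma_{r+3}(A')=O(\rho^{-2})$.

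Let $\mathcal G$ and $\mathcal U$ be the convex hulls of the vectors $\pm g_i$ and $\pm u_i$, respectively. The set $\mathcal G$ contains every $v_t$. By (5) and the Cauchy–Schwarz inequality, it contains the ball of radius $1/(4\sqrt K)$ in $E$. Since $\|q_i/K\|\le1/(8\sqrt K)$, we get $\mathcal G\subseteq\mathcal U+\frac12\mathcal G$. Comparing support functions gives $\mathcal G\subseteq2\mathcal U$.

In particular, $d_t\in2\mathcal G\subseteq4\mathcal U$. Thus $M=YA'$, where each row of $Y$ has $\ell_1$ norm at most 4. Therefore
$$\sigma_{r+3}(M)\le4\sqrt m\,\sigma_{r+3}(A')=O(\rho^{-1/2}).$$
This proves (7) for large $C_0$, because $\tau\ge2^{-13}$.

**Step 3: few steps are irregular.** Put $\alpha_t=\|v_t\|/\theta_t$ and $\gamma_t=\|v_{t+1}\|/\theta_t$, so that $\|d_t\|^2=\alpha_t^2+\gamma_t^2$. Orthogonality and (6) give
$$M_{tj}=0\quad(j\le t-2),\qquad M_{t,t-1}=\alpha_t\gamma_{t-1},\qquad M_{tt}\ge\tau-3\sqrt\tau\,\|d_t\|.\tag{8}$$
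Call $t$ *regular* if $M_{t,t-1}\le\tau/400$ and $M_{tt}\le\tau/2$.

The other indices are covered by three sets: those with $M_{t,t-1}>\tau/400$, the even ones with $M_{tt}>\tau/2$, and the odd ones with $M_{tt}>\tau/2$. For the first set, take rows $t$ and columns $t-1$. For the other two, take rows and columns $t$. By (8), each resulting submatrix is triangular, with diagonal entries above $\tau/400$.

If such a submatrix has size $J\ge r+2$, comparing its determinant with (7) gives
$$(\tau/400)^J\le\sigma_1(M)^{r+2}(\tau/800)^{J-r-2}.$$
Hence $2^J\le(800\sigma_1(M)/\tau)^{r+2}$. So only $O((r+2)\ln(\rho\kappa))$ indices are irregular.

**Step 4: regular stretches are short.** Let $c=\sqrt\tau/10$. For regular $t$, (8) gives
$$\max(\alpha_t,\gamma_t)\ge c,\qquad\alpha_t\gamma_{t-1}\le c^2/4 .$$
There are two consequences.

- If $\gamma_t<c/2$, then $\alpha_t\ge c$, so $\|v_{t+1}\|\le\frac12\|v_t\|$.
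- If $\gamma_{t-1}\ge c/2$, then $\alpha_t\le c/2$ and $\gamma_t\ge c$, so $\|v_{t+1}\|\ge2\|v_t\|$.

Along consecutive regular indices, the norm therefore halves at each step before the first index with $\gamma_t\ge c/2$, and doubles at each step after it. All the norms lie in $[1/(4\sqrt K),3\sqrt\tau]$, whose endpoints have ratio at most $\sqrt K$. So a regular stretch has length at most $1+\log_2K$.

With Step 3, this gives $m=O((r+2)\ln(\rho\kappa)\ln(e\kappa))=O(\rho^2)$. For large $C_0$, this contradicts $m\ge\rho^3$. $\square$

The proofs of Lemmas 1, 2 and 3 are in Appendix B.

## 4 Guessing Algorithm

The gaps are rarely known in advance. As in Li and Li (2020), suppose we know only that $[\mu,L]\subseteq[\delta,B\delta]$, and use the gradient norm to test each guess. The unknown values $\mu$ and $L$ need no separate treatment: when nonempty, $(\delta,\mu)$ and $(L,B\delta)$ are $0$-gaps, with $n=d$ and $n=0$ respectively.

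The grid $\{2^j\delta\}\cap[\delta,B\delta]$ has $D=1+\lfloor\log_2B\rfloor$ points. A *guess* $c$ consists of an integer $r'\ge0$ and $k'\ge0$ disjoint open intervals with endpoints on the grid. Let $W(c)$ be the bound (2) for these data, with $(\delta,B\delta)$ in place of $(\mu,L)$. Following the idea of universal search (Levin, 1973), assign the weights
$$\pi(c)=2^{-k'-1}D^{-2k'}(r'+2)^{-2},\qquad\text{so that }\sum_c\pi(c)\le1 .$$

> **Algorithm 2: Guessing Algorithm**
>
> **Input:** $x_0,\delta,B$.
>
> 1. List the guesses by nondecreasing $W(c)/\pi(c)$. Take the first guess and set $x=x_0$.
> 2. Run the procedure of Theorem 2 from $x$ with the current guess $c$, for at most $W(c)$ evaluations.
> 3. If it returns $y$ with $\|\nabla f(y)\|\le\frac12\|\nabla f(x)\|$, set $x=y$. Otherwise keep $x$ and take the next guess.
> 4. Go to step 2.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $[\mu,L]\subseteq[\delta,B\delta]$. For every $\epsilon\in(0,1/2]$, Algorithm 2 reaches $\|\nabla f(x)\|\le\epsilon\|\nabla f(x_0)\|$ within*
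$$\big((r+2)\ln(eB)\big)^{O(k+1)}\sqrt{\kappa_{\rm eff}}\,\ln\tfrac1\epsilon$$
*gradient evaluations.*

**Remark.** The bound holds simultaneously for every choice of $r$ and of intervals that satisfies Assumption 2.

*Proof of Theorem 3.* Add the two outer gaps to the $k$ given ones. Round all endpoints inward to the grid, and discard any interval that becomes empty. With $r'=r$, this gives a correct guess $c^*$. It has at most $k+2$ gaps and effective condition number at most $4^{k+2}\kappa_{\rm eff}$. Thus
$$V:=W(c^*)/\pi(c^*)\le\big((r+2)\ln(eB)\big)^{O(k+1)}\sqrt{\kappa_{\rm eff}} .$$

By Theorem 2, $c^*$ is never rejected. So every guess used satisfies $W(c)\le V\pi(c)$. A run and its test cost at most $2W(c)$. Each guess is rejected at most once, so all rejected runs together cost at most $2V$. At most $\lceil\log_2\frac1\epsilon\rceil$ accepted runs are needed, and each costs at most $2V$. $\square$

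## 5 Conclusion

Clusters and outliers accelerate the global minimization of smooth, strongly convex $C^2$ functions, even when the outliers lie between the clusters and the eigenvectors move. It suffices that only a few eigenvalues, with fixed indices, can enter each gap. The overhead is polynomial in their number and in $\ln\kappa$ for each gap, and the gaps need not be known. We have not determined the best exponent of $r$, or whether the bound in Corollary 1 can be made polynomial.

## Appendix A: Conjugate Gradients vs. Orthogonal Mixing

Let $\Psi$ be quadratic and $\eta=0$. Define $x_0=z$ and $x_t=(1-\theta_t)x_{t-1}+\theta_t(z+h_t)$. Since $\nabla\Psi$ is affine, induction gives $v_{t+1}=\nabla\Psi(x_t)$.

Moreover, $x_t\in z+E_t$ and $v_{t+1}\perp E_t$, so $x_t$ minimizes $\Psi$ on $z+E_t$. The space $E_t$ is spanned by the gradients at $x_0,\dots,x_{t-1}$. Hence, for as long as the loop runs, the $x_t$ are the conjugate gradient iterates.

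## Appendix B: Missing Proofs

### B.1 Proof of Lemma 3

Write $\sigma=\sigma_{r+1}(A)$, and assume $\sigma>0$. Choose a subspace $V\subseteq\mathbb R^N$ of dimension $r+1$ on which $\|A\xi\|\ge\sigma\|\xi\|$. Let $X$ be the matrix with columns $p_j-p$, and put
$$u_i=\nabla F(p_i),\qquad\bar u=\frac1{2N}\sum_iu_i,\qquad\bar p=p+\frac1{2N}X\mathbf 1,\qquad s=\frac1{4N\Lambda}.$$

We compare $F$ with a rescaled copy of itself. For $\xi\in V$ with $\|\xi\|\le\Lambda$, and $\zeta\in\mathbb R^d$, write $x=p+X\xi+\zeta$ and define
$$\mathcal J(\xi,\zeta)=(1+s)F(x)-F(\bar p+s\zeta)-\langle\bar u,x-p\rangle+\frac{s^2b}4\|\zeta\|^2-\frac32aNR^2\|\xi\|^2 .$$

**A lower bound.** We have $\bar p+s\zeta=sx+(1-s)x'$, where
$$x'=p+X\,\frac{\frac1{2N}\mathbf 1-s\xi}{1-s}.$$
The coefficients multiplying the columns of $X$ lie in $[0,1/N]$. So $x'$ is in the convex hull of $p,p_1,\dots,p_N$, and convexity gives
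$$F(\bar p+s\zeta)\le sF(x)+S .$$

The tangent plane at $p_i$, together with $F\ge0$, gives $F(x)\ge\max\{0,\langle u_i,x-p\rangle\}-S$. Averaging over $i$,
$$F(x)-\langle\bar u,x-p\rangle\ge\frac1{2N}\sum_i|\langle u_i,x-p\rangle|-S\ge\frac{\sigma\|\xi\|}{2N}-\frac G2\|\zeta\|-S .$$
Consequently,
$$\mathcal J(\xi,\zeta)\ge\frac{\sigma\|\xi\|}{2N}-2S-\frac32aNR^2\|\xi\|^2+\frac{s^2b}4\|\zeta\|^2-\frac G2\|\zeta\|.\tag{9}$$
In particular, $\mathcal J$ attains its minimum on its domain.

**No interior minimum.** Fix a point with $\|\xi\|<\Lambda$. Let $H_1=\nabla^2F(x)$ and $H_2=\nabla^2F(\bar p+s\zeta)$, and let $n$ be as in Definition 1.

Consider the directions $(\xi',\zeta')$ with $\xi'\in V$ and $\zeta'$ in the span of the top $n$ eigenvectors of $H_2$. They form a space of dimension $n+r+1$. So for some nonzero direction, $X\xi'+\zeta'$ is orthogonal to the top $\min(n+r,d)$ eigenvectors of $H_1$. This is where we use that $n$ is the same at both points.

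Since $s\le1/4$ and $\|X\|^2\le NR^2$, the second derivative of $\mathcal J$ in this direction is at most
$$\tfrac54a\|X\xi'+\zeta'\|^2-\tfrac12s^2b\|\zeta'\|^2-3aNR^2\|\xi'\|^2\le-\tfrac12aNR^2\|\xi'\|^2-\tfrac12(s^2b-5a)\|\zeta'\|^2 .$$
This is negative, because the hypothesis on $\Lambda$ says $s^2b>5a$.

**Conclusion.** The minimum is therefore attained at a point with $\|\xi\|=\Lambda$, and it is at most $\mathcal J(0,0)\le2S$. The last two terms of (9) sum to at least $-G^2/(4s^2b)=-4N^2\Lambda^2G^2/b$. Hence
$$\frac{\sigma\Lambda}{2N}\le4S+\frac32aNR^2\Lambda^2+\frac{4N^2\Lambda^2G^2}{b},$$
which implies the claim. $\square$

### B.2 Proof of Lemma 1

Let $\Phi$ have level $\nu$ and minimizer $x^*$, and put $\beta=\nu'-\nu\ge\mu$. For any $x$, the function $\Phi+\frac\beta2\|\cdot-x\|^2$ has level $\nu'$. Starting at $x$, reduce its gradient norm by a factor $4\kappa$, at cost $O(\rho)Q$.

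Call the result $y$, and let $g=\nabla\Phi(y)$. By $3L$-smoothness, $\|y-x\|\ge\|\nabla\Phi(x)\|/(4L)$. So $\|g+\beta(y-x)\|\le\beta\|y-x\|$, and squaring gives
$$\langle g,y-x\rangle+\frac{\|g\|^2}{2\beta}\le0.\tag{10}$$

Start with $S_0=0$ and $z_0=y_0$. Define $s_i>0$ by $\beta s_i^2=S_i+s_i=:S_{i+1}$. Apply the preceding step at $x_i=(S_iy_i+s_iz_i)/S_{i+1}$ to obtain $y_{i+1}$ and $g_i$, and set $z_{i+1}=z_i-s_ig_i$. By convexity and (10), the potential
$$S_i\big(\Phi(y_i)-\Phi(x^*)\big)+\tfrac12\|z_i-x^*\|^2$$
changes in one step by at most
$$S_{i+1}\Big(\langle g_i,y_{i+1}-x_i\rangle+\frac{\|g_i\|^2}{2\beta}\Big)\le0 .$$

Since $S_i\ge i^2/(4\beta)$, strong convexity gives $\|y_i-x^*\|\le2i^{-1}\sqrt{\beta/\nu}\,\|y_0-x^*\|$. Thus $\lceil4\sqrt{\beta/\nu}\rceil$ steps halve the distance to $x^*$. After $O(\rho)$ restarts the distance has fallen by a factor $6\kappa$, which halves $\|\nabla\Phi\|$. $\square$

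### B.3 Proof of Lemma 2

We implement Algorithm 1 for the envelope $\Psi$ and then apply Lemma 4.

**Low-dimensional problems.** Let $\varphi$ be $\mu'$-strongly convex and $L'$-smooth on a space of dimension $j$. Suppose $\|\nabla\varphi(0)\|\le G_0$, and let $0<\varepsilon\le G_0$. Suppose its gradients are available with error at most $\mu'\varepsilon/(8L')$. Then a point with $\|\nabla\varphi\|\le\varepsilon$ can be found with
$$O\Big(j^2\ln\frac{eL'G_0}{\mu'\varepsilon}\Big)\tag{11}$$
queries, all in the ball of radius $2G_0/\mu'$ about the origin.

To see this, run the ellipsoid method on that ball. A centre outside the ball is cut off without a query. At a centre $h$ inside it, stop if the approximate gradient $\tilde g$ has norm at most $\varepsilon/2$. Otherwise the distance $\ell$ from $h$ to the minimizer $h^*$ is at least $\varepsilon/(4L')$, and
$$\langle\tilde g,h-h^*\rangle\ge\mu'\ell^2/2,\qquad\|\tilde g\|\le2L'\ell .$$
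So the cut retains the ball of radius $\mu'\varepsilon/(16L'^2)$ about $h^*$. Each step multiplies the volume by at most $e^{-1/(2j+2)}$, which gives (11).

**One mixing step.** Let $\theta(\omega)=\mathrm{clip}(\omega/\tau)$, and let $\chi$ be a convex function with $\chi'=1-1/\theta$. On $E_t$, define
$$\varphi(h)=\Psi(z+h)+\chi(-\langle v_t,h\rangle).$$
If $P_t$ is the orthogonal projection onto $E_t$, then
$$\nabla\varphi(h)=P_t\nabla\Psi(z+h)+\Big(\frac1{\theta(-\langle v_t,h\rangle)}-1\Big)v_t .$$

Both $v_1$ and $v_t$ have passed the test in the loop, so their norms are at most $3\sqrt{\beta\tau}$. Hence $\varphi$ is $\frac\nu2$-strongly convex and $(1+9K)\beta$-smooth, and $\|\nabla\varphi(0)\|\le7\sqrt{K\beta\tau}$. By (11), $O(m^2\ln(\rho\kappa))$ approximate gradients of $\Psi$ give $h_t$ with $\|\nabla\varphi(h_t)\|\le\eta/2$.

Compute $\tilde g$ within $\eta/2$ of $\nabla\Psi(z+h_t)$, and set
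$$g_t=(I-P_t)\tilde g-(1/\theta_t-1)v_t .$$
Then $\|g_t-\nabla\Psi(z+h_t)\|\le\eta$ and $v_{t+1}=\theta_t(I-P_t)\tilde g\perp E_t$, as required. This works for every $\tau>0$.

**One phase.** If $\nabla\Phi(z)=0$, there is nothing to do. Otherwise $\Delta=\Psi(z)-\Psi(x^*)$ lies in the known interval
$$\Delta_-:=\frac{\nu\|\nabla\Phi(z)\|^2}{36L^2}\le\Delta\le\frac{\|\nabla\Phi(z)\|^2}{2\nu},$$
whose endpoints have ratio $O(\kappa^2)$. So one of $O(\ln(e\kappa))$ dyadic values of $\tau$ satisfies the hypothesis of Lemma 4.

Run Algorithm 1 for all these values, and let $\bar E$ be the sum of the returned spaces. Its dimension is $O(\rho m)$. By (11), find $z^+\in z+\bar E$ at which the gradient of the restriction of $\Psi$ has norm at most $2^{-7}\sqrt{\nu\Delta_-}$. Then $\Psi(z^+)$ is within $2^{-14}\Delta$ of the restricted minimum, and Lemma 4 gives
$$\Psi(z^+)-\Psi(x^*)\le(1-2^{-14})\Delta .$$
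A phase uses $\rho^{O(1)}$ approximate gradients of $\Psi$.

**Gradients of the envelope.** The function $\Phi+\frac\beta2\|\cdot-y\|^2$ has level $\nu'$. If its gradient at $\tilde p$ has norm at most $\varepsilon'$, then $\beta(y-\tilde p)$ is within $\varepsilon'$ of $\nabla\Psi(y)$. At the starting point $y$, this gradient has norm at most $3L\|y-x^*\|$.

Within a phase, all queried points satisfy $\|y-x^*\|\le(\rho\kappa)^{O(1)}\|z-x^*\|$. All requested accuracies satisfy $\varepsilon'\ge(\rho\kappa)^{-O(1)}L\|z-x^*\|$. Each approximate gradient therefore takes $O(\ln(\rho\kappa))$ halvings at level $\nu'$, and a phase costs $\rho^{O(1)}Q$.

Finally, $\frac\nu4\|z-x^*\|^2\le\Delta\le\frac\beta2\|z-x^*\|^2$. So $O(\ln(e\kappa))$ phases reduce $\|z-x^*\|$ by a factor $6\kappa$, which halves $\|\nabla\Phi\|$. $\square$
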